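# Counting the observations shared by two sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether two $N\times N$ sample covariance matrices, computed over periods of lengths $n$ and $\tilde n$, reveal how many observations the periods share when the population covariance is unknown. For an intersection of fixed length, their generalized eigenvalues undergo a sharp transition at $N_c=(n\tilde n)^{1/3}(n^{1/3}+\tilde n^{1/3})$. Above it, each shared observation creates one outlier and can be partly reconstructed. Below it, the whole spectrum is worth one Gaussian measurement of the length, with a variance that we compute. For intersections of length proportional to $N$, we give an explicit sufficient condition for exact counting.

## I. Introduction

Covariance matrices often circulate without the data from which they were computed. A risk model may be delivered without its estimation dates, and a genetic study may publish correlations while withholding its participants. Two such matrices can rest partly on the same observations. They then agree better than independent estimates would, and comparing them may expose the observations they share.

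In Ref. [1], Riabov, Tikhonov and Bouchaud quantified the first effect. Extending [2], they computed the mean eigenvector overlaps of two sample covariance matrices $W,\tilde W$ with intersecting time periods. The length $T_B$ of the intersection is an input of their formula. They also proposed extending to such periods the method of [3], which uses the spectrum of $W^{-1}\tilde W$ and needs no knowledge of the population covariance $C$. We study that spectrum and ask the inverse question: *can $T_B$ be read from it, down to the last observation?*

The closest earlier results concern spiked models, where a large spike creates an outlier [4, 5] and a small one leaves a likelihood ratio governed by a linear spectral statistic [6]. Johnstone and Onatski [7] proved the latter for a rank-one spike in one of two *independent* Wishart matrices. In our problem neither matrix has a spike, and the signal lies entirely in their dependence. If $C$ is known and $T_B=1$, transposing the data gives the perfectly correlated limit of a rank-one canonical correlation model, for which Du, Hu and Lepsveridze [8] obtained sharp detection results. With $C$ known, the second moment method rules out exact counting only for $N<\sqrt{n\tilde n}$, which is at most half of $N_c$.

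In this note we find the threshold for unknown $C$ and every fixed $T_B$, and describe both phases. We then treat long intersections, for which our two bounds do not match. Technical proofs are in the Supplementary Material (SM).

## II. Model

Write $k:=T_B$. Let $X,\tilde X,B$ be independent standard Gaussian matrices of sizes $N\times T$, $N\times\tilde T$ and $N\times k$. The periods have lengths $n:=T+k$ and $\tilde n:=\tilde T+k$, and

$$
\begin{aligned}
S&:=nW=C^{1/2}(XX^\top+BB^\top)C^{1/2},\\
\tilde S&:=\tilde n\tilde W=C^{1/2}(\tilde X\tilde X^\top+BB^\top)C^{1/2}.
\end{aligned}\tag{1}
$$

The observer knows $W,\tilde W,n,\tilde n$, but neither $k$ nor $C>0$. If $N>T+\tilde T$, the rank of $S-\tilde S$ is $n+\tilde n-2k$ and gives $k$ at once. We therefore assume $N<T+\tilde T$.

As $C$ is arbitrary, we consider procedures that are unchanged by invertible linear transformations of the $N$ variables. These are exactly the functions of the eigenvalues $x_1,\dots,x_N\in[-1,1]$ of

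$$
J:=(S+\tilde S)^{-1/2}(S-\tilde S)(S+\tilde S)^{-1/2},\tag{2}
$$

which we call the *roots*. When $W$ is invertible, they are Möbius transforms of the eigenvalues of $W^{-1}\tilde W$. Their law $\mathbb P_k$ does not depend on $C$, so we take $C=I$ in all proofs. The whitened shared observations are the columns of $\hat B:=(S+\tilde S)^{-1/2}C^{1/2}B$.

Set

$$
a:=\frac nN,\qquad \tilde a:=\frac{\tilde n}N,\qquad s:=a+\tilde a,\qquad b:=a-\tilde a .
$$

In the notation of [1], $a=1/q$ and $\tilde a=1/\tilde q$. These ratios have positive finite limits as $N\to\infty$. Strict inequalities between dimensions are assumed to remain strict for the limiting ratios, and limits of random quantities are in probability. Until Theorem 2, $k$ is fixed, $s>1$, and $a,\tilde a\neq1$. The last condition excludes hard edges.

## III. Outliers and Equivalence of Ensembles

Introduce

$$
\Pi(z):=(s+1)z^2-2bz+s-1,\qquad L(z):=(s+2)z-b,
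$$

$$
R(z):=\sqrt{L^2-4\Pi}=s\sqrt{(z-x_-)(z-x_+)},\tag{3}
$$

where $R\sim sz$ at infinity and

$$
x_\pm=\bar x\pm w,\qquad \bar x=\frac{b(s-2)}{s^2},\qquad w=\frac{4\sqrt{a\tilde a(s-1)}}{s^2}.
$$

For $k=0$ the roots follow Wachter's law $\mu$ [9]. It has density $\rho(x)=|R(x)|/[2\pi(1-x^2)]$ on $[x_-,x_+]$, and atoms $(1-\tilde a)_+$ at $1$ and $(1-a)_+$ at $-1$. We also need the positive measure

$$
\nu:=\mu+(\tilde a-1)\delta_1+(a-1)\delta_{-1},
$$

of mass $s-1$. Both are supported in $\Sigma:=[x_-,x_+]\cup\{\pm1\}$. Their Stieltjes transforms, with kernel $1/(z-x)$, are

$$
g_\mu=\frac{R-(s-2)z+b}{2(z^2-1)},\qquad g_\nu=\frac{R+(s-2)z-b}{2(z^2-1)} .
$$

Define $\Gamma_+:=s-1+2zg_\mu$ and $\Gamma_-:=s-1-2zg_\nu$. Substitution gives

$$
\Gamma_\pm=\frac{z(L\pm R)-\Pi}{z^2-1},\qquad \Gamma_+\Gamma_-=\frac{(s-1)\Pi}{1-z^2}.\tag{4}
$$

The function $\Gamma_+$ controls the outliers. The block $B$ cancels in $S-\tilde S$ and is a finite-rank perturbation of $S+\tilde S$, so the determinant method of [5] applies (SM, Step 2).

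**Proposition 1.** *On any compact subset of $\mathbb C\setminus\Sigma$, with probability tending to one, the roots are the zeros of an analytic function that converges uniformly to $[\Gamma_+/(s-1)]^k$. Moreover, locally uniformly away from $\Sigma$ and the zeros of $\Gamma_+$,*

$$
\hat B^\top(z-J)^{-1}\hat B\to\frac{L-R}{2\Pi}\,I_k,\qquad\text{and}\qquad \hat B^\top\hat B\to\frac{I_k}{s+1}.\tag{5}
$$

The function $\Gamma_-$ controls the likelihood. Each shared observation puts one vector into the kernel of the concatenated data matrix. We show that these vectors affect the roots only through the values of three matrix-valued quadratic forms, as in a microcanonical ensemble. Following Khinchin's approach to the equivalence of ensembles [10], we replace them by Gaussian vectors with variance profile $2/(N\Pi)$. This is legitimate when the Gaussian vectors give the three forms their correct means, that is, when

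$$
m_j:=\int\frac{2x^j}{\Pi(x)}\,\nu(dx)\quad\text{satisfy}\quad(m_0,m_1,m_2)=\Big(1,\,0,\,\frac{s-1}{s+1}\Big).\tag{6}
$$

The likelihood ratio is then proportional to the Gaussian normalization $\prod_i\Pi(x_i)^{-k/2}$.

To state this precisely, suppose that $\Pi>0$ on $\Sigma$. Fix a smooth cutoff $\chi$, equal to one near $\Sigma$ and compactly supported in $\{\Pi>0\}$. Put

$$
f:=-\tfrac12\chi\log\Pi,\qquad \Delta:=\sum_i f(x_i)-\mathbb E_0\sum_i f(x_i).\tag{7}
$$

Under $\mathbb P_0$, the statistic $\Delta$ converges in law to a centered Gaussian, whose variance we call $\sigma^2$ (SM, Step 1). Steps 3 and 4 of the SM prove the following.

**Proposition 2.** *Suppose that, for the limiting ratios, $\Pi>0$ on $\Sigma$ and $\Gamma_+$ has no zero outside $\Sigma$. Suppose also that (6) holds for all large $N$. Then*

$$
\big\|\,\mathbb P_k-e^{k\Delta-k^2\sigma^2/2}\,\mathbb P_0\,\big\|_{\rm TV}\to0 .\tag{8}
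$$

## IV. Computing the Threshold

We now show that the two propositions cover complementary regions. Let

$$
\kappa:=a\tilde a(s+3)-1,
$$

and assume $\kappa\ne0$. At the zero $z_0=b/(s+2)$ of $L$ one finds

$$
R(z_0)^2=-4\Pi(z_0)=-\frac{16\kappa}{(s+2)^2}.\tag{9}
$$

Thus $L$ and $R$ have no common zero, and $4\Pi=L^2+|R|^2>0$ on $[x_-,x_+]$. Also $\Pi(1)=4\tilde a$ and $\Pi(-1)=4a$, so $\Pi>0$ on $\Sigma$.

By (4), every zero of $\Gamma_+$ outside $\Sigma$ is a zero of $\Pi$. At a zero of $\Pi$ we have $z\neq0$ and $R=\pm L\ne0$. Exactly one of $\Gamma_\pm$ vanishes there: $\Gamma_+$ if $R=-L$, and $\Gamma_-$ if $R=L$.

**The case $\kappa>0$.** By (9), $z_0\in(x_-,x_+)$. Hence $L$ and $R$ have the same sign on $\mathbb R\setminus[x_-,x_+]$, and their imaginary parts have the same sign off the real axis. So $L+R$ never vanishes, and $\Gamma_+$ has no zero.

Both zeros $z_1,z_2$ of $\Pi$ are therefore zeros of $\Gamma_-$. In particular,

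$$
g_\nu(z_1)=\frac{s-1}{2z_1}=\frac{(s+1)z_2}{2},\qquad m_1-z_2m_0=-\frac{2g_\nu(z_1)}{s+1}=-z_2 .
$$

The same holds with $z_1$ and $z_2$ exchanged. This gives $m_0=1$ and $m_1=0$ when $z_1\ne z_2$, and the remaining case follows by continuity. Integrating $2\Pi/\Pi$ against $\nu$ gives $(s+1)m_2+s-1=2(s-1)$. Thus (6) holds and Proposition 2 applies.

To compute $\sigma^2$, put $z=\bar x+\frac w2(\zeta+\zeta^{-1})$ with $|\zeta|\ge1$. Then

$$
L+R=(s+1)w\zeta-\frac{4b}{s^2}+\frac w\zeta=(s+1)w\zeta\Big(1-\frac{\alpha_1}\zeta\Big)\Big(1-\frac{\alpha_2}\zeta\Big),
$$

where

$$
\alpha_1\alpha_2=\frac1{s+1},\qquad \alpha_1+\alpha_2=\frac{b}{(s+1)\sqrt{a\tilde a(s-1)}} .
$$

Since $L+R\neq0$, we have $|\alpha_j|<1$. On $\zeta=e^{i\theta}$ we have $4\Pi=|L+R|^2$, so the coefficient of $\cos j\theta$ in $f$ is $(\alpha_1^j+\alpha_2^j)/j$. The variance formula (S1) gives

$$
\sigma^2=\sum_{j\ge1}\frac{(\alpha_1^j+\alpha_2^j)^2}{2j}=-\frac12\log\big[(1-\alpha_1^2)(1-\alpha_2^2)(1-\alpha_1\alpha_2)^2\big].
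$$

Here $(1-\alpha_1^2)(1-\alpha_2^2)=s^2\kappa/[a\tilde a(s-1)(s+1)^2]$ and $1-\alpha_1\alpha_2=s/(s+1)$.

**The case $\kappa<0$.** Now $\Pi(z_0)<0$, so $b\ne0$ and $\Pi$ has one simple real zero on each side of $z_0$. The segment joining them misses $\Sigma$. On this segment $R$ has the sign of $b$, because $z_0-\bar x=4b/[s^2(s+2)]$. Hence $R=-L$ at exactly one of the two zeros, namely

$$
x_*=\frac{b-r\operatorname{sgn}b}{s+1},\qquad r:=\sqrt{1-4a\tilde a}.\tag{10}
$$

By (4), this is a simple zero of $\Gamma_+$. Proposition 1 and Hurwitz's theorem give exactly $k$ roots near $x_*$. Their spectral projector is obtained by integrating (5) around $x_*$, where the residue is

$$
\frac{L(x_*)}{\Pi'(x_*)}=\frac{(s+2)r-|b|}{2r(s+1)} .
$$

It is positive, since $(s+2)^2r^2-b^2=-4(s+1)\kappa$.

Finally, with $u=(a^2\tilde a)^{1/3}$ and $v=(a\tilde a^2)^{1/3}$,

$$
\kappa=u^3+v^3+3uv-1=(u+v-1)(u^2-uv+v^2+u+v+1),
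$$

so $\kappa$ has the sign of $u+v-1$. We have obtained our main result.

**Theorem 1.** *Let $k$ be fixed, let $N<n+\tilde n$ and $a,\tilde a\ne1$, and set*

$$
\boxed{\,N_c=(n\tilde n)^{1/3}\big(n^{1/3}+\tilde n^{1/3}\big)\,}\tag{11}
$$

*(a) If $N<N_c$, then (8) holds with*

$$
\boxed{\,\sigma^2=\frac12\log\frac{a\tilde a\,(s-1)(s+1)^4}{s^4\,[\,a\tilde a(s+3)-1\,]}\,}\tag{12}
$$

*Consequently, $\Delta/\sigma^2$ is asymptotically sufficient for $k$, and its law under $\mathbb P_k$ tends to $\mathcal N(k,\sigma^{-2})$. Among tests of $k$ against a fixed $k'$ based on the roots, the smallest sum of the two error probabilities tends to $\operatorname{erfc}(\sigma|k-k'|/\sqrt8)>0$.*

*(b) If $N>N_c$, then with probability tending to one exactly $k$ roots lie outside any sufficiently small fixed neighborhood of $\Sigma$. They converge to $x_*$. The projector $P_*$ onto the corresponding eigenvectors of $J$ satisfies*

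$$
(\hat B^\top\hat B)^{-1}\hat B^\top P_*\hat B\to\Omega\, I_k,\qquad \Omega=\frac{s+2}{2}-\frac{|a-\tilde a|}{2\sqrt{1-4a\tilde a}}>0 .\tag{13}
$$

Thus, above the threshold, the outliers count the shared observations. Their eigenspace carries a fraction $\Omega$ of the squared norm of each whitened shared observation.

When $k$ is proportional to $N$, as in [1], the perturbation no longer has finite rank. One can still recover $k$ by counting the roots on one side of a spectral gap (SM, Steps 5 and 6).

**Theorem 2.** *Let $T/N$, $\tilde T/N$ and $k/N$ have positive limits, with $N<T+\tilde T$. Put $d:=T+\tilde T+k-N$.*

*(a) If*

$$
\boxed{\,N>(T\tilde T)^{1/3}\big(T^{1/3}+\tilde T^{1/3}\big)+(kd)^{1/3}\big(d^{1/3}-k^{1/3}\big),\,}\tag{14}
$$

*then an explicit function of $n$, $\tilde n$ and the roots equals $k$ with probability tending to one.*

*(b) If $N<\sqrt{T\tilde T}$, no test distinguishes $k$ from $k+1$ with vanishing error, even given $W$, $\tilde W$ and $C$.*

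Condition (14) reduces to $N>N_c$ as $k/N\to0$. Its last term is at most $(d-k)/3$, so it holds for every $k$ once $4N>(T^{1/3}+\tilde T^{1/3})^3$.

## V. Examples & Conclusion

The threshold satisfies $2\sqrt{n\tilde n}\le N_c\le n+\tilde n$, with equality only for periods of equal length. For equal periods with $q=N/n$, there is no outlier phase, and (12) becomes

$$
\sigma^2=\log\frac{(2+q)^2}{4(1+q)} .
$$

At the value $q=1/2$ used in [1], this gives $1/\sigma\approx4.9$. A short intersection can then be measured with a standard error of about five days, however long the periods are. As $q\uparrow2$, the information $\sigma^2$ rises only to $\log(4/3)$, although for $q>2$ a rank computation gives $k$ exactly.

For unequal periods the transition is continuous: $\sigma^2$ diverges logarithmically as $N\uparrow N_c$, and $\Omega$ vanishes as $N\downarrow N_c$. For $n=600$ and $\tilde n=20$, formula (11) gives $N_c\approx255$, far below $n+\tilde n=620$. At $N=300$, formula (13) gives $\Omega\approx0.62$. These numbers evaluate the limiting formulas; we have not estimated finite-size corrections.

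Several questions remain open. We expect (14) to be the sharp threshold for long intersections, but have proved only the weaker converse in Theorem 2(b). We have not treated the critical case $\kappa=0$ or non-Gaussian data. Finally, Theorem 1(a) concerns invariant procedures. It does not limit those that exploit a preferred basis or prior knowledge of $C$.

## Supplementary Material

Throughout, $M:=n+\tilde n$ and $D:=\operatorname{diag}(I_n,-I_{\tilde n})$.

### Step 1. Recalling the non-intersecting case

For $k=0$, the polar decomposition of the data gives $J=V^\top DV$. Here $V$ is a uniformly distributed $M\times N$ orthonormal frame, independent of $S+\tilde S$. There are $(N-\tilde n)_+$ roots at $1$ and $(N-n)_+$ at $-1$. The others form a real Jacobi ensemble with weight $(1+x)^{(|n-N|-1)/2}(1-x)^{(|\tilde n-N|-1)/2}$. We use three known facts.

1. The extreme points of this ensemble converge to $x_\pm$ [9, 11].

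2. Let $\phi$ be analytic near $[x_-,x_+]$. Its sum over the ensemble, minus $N\int\phi\rho$ evaluated at the finite-$N$ ratios, has a Gaussian limit [12]. The variance is [13]
$$
\frac12\sum_{j\ge1}j\phi_j^2,\qquad\text{where}\quad\phi(\bar x+w\cos\theta)=\sum_{j\ge0}\phi_j\cos j\theta.\tag{S1}
$$
This limit theorem holds for the resolvent on a contour, so $\phi$ may depend on $N$ if it converges uniformly on a complex neighborhood.

3. For $\phi$ with bounded Lipschitz constant, $\operatorname{Tr}\phi(V^\top DV)$ has sub-Gaussian tails about its mean, uniformly in $N$. This follows from concentration on $SO(M)$ [14].

Hence $\Delta$ converges in law to $\mathcal N(0,\sigma^2)$ under $\mathbb P_0$, and $e^{k\Delta}$ is uniformly integrable.

### Step 2. Locating the outliers

Put

$$
A:=XX^\top+\tilde X\tilde X^\top,\qquad J':=A^{-1/2}(S-\tilde S)A^{-1/2},\qquad\beta:=A^{-1/2}B .
$$

The matrix $J'$ is that of Step 1 for periods $T,\tilde T$. It is rotationally invariant and independent of $\beta$.

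Given $B$, the matrix $(\beta^\top\beta)^{-1}$ is Wishart with $M-k-N$ degrees of freedom and scale $(B^\top B)^{-1}$ [15, Thm. 3.2.11]. Therefore

$$
\beta^\top\beta=\frac{I_k}{s-1}+O_{\mathbb P}(N^{-1/2}).\tag{S2}
$$

By rotational invariance and concentration on the sphere,

$$
G(z):=\beta^\top(z-J')^{-1}\beta\to\frac{g_\mu(z)}{s-1}I_k
$$

locally uniformly off $\Sigma$. Since $S+\tilde S=A+2BB^\top$,

$$
\det[z(S+\tilde S)-(S-\tilde S)]=\det A\,\det(z-J')\,\det(I_k+2zG).
$$

This proves the first claim of Proposition 1. The Woodbury identity and (4) give

$$
\hat B^\top(z-J)^{-1}\hat B=G(I_k+2zG)^{-1}\to\frac1{2z}\Big(1-\frac{s-1}{\Gamma_+}\Big)I_k=\frac{L-R}{2\Pi}I_k .
$$

Likewise $\hat B^\top\hat B=\beta^\top\beta(I_k+2\beta^\top\beta)^{-1}$, and (S2) completes the proof. ∎

### Step 3. Computing the law of the kernel

Let $Z:=[B,X,B,\tilde X]$ and $K:=\ker Z\subset\mathbb R^M$. The roots are the eigenvalues of the compression of $D$ to $K^\perp$. Let $H$ be the compression of $-D$ to $K$, with eigenvalues $h_1,\dots,h_{M-N}$.

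The CS decomposition splits $\mathbb R^M$ into $D$-invariant lines and planes. Each line lies in $K$ or in $K^\perp$. Each plane contains one direction of each, and $D$ has trace zero on it. So the two compressions have the same eigenvalues in $(-1,1)$. Counting the lines gives, for every $\phi$,

$$
\sum_i\phi(h_i)=\sum_i\phi(x_i)+(\tilde n-N)\phi(1)+(n-N)\phi(-1).\tag{S3}
$$

For an $M\times k$ matrix $v$ with columns in $K$, define

$$
Q_j(v):=v^\top H^jv,\qquad j=0,1,2.
$$

The forms $Q_0=v^\top v$ and $Q_1=-v^\top Dv$ do not involve $K$.

Let $E$ and $F$ have columns $(e_i-e_{n+i})/\sqrt2$ and $(e_i+e_{n+i})/\sqrt2$, for $i\le k$. Then $ZE=0$, $ZF=\sqrt2B$ and $DE=F$. Hence $Q_0(E)=I_k$ and $Q_1(E)=0$. By (S2),

$$
Q_2(E)=F^\top P_KF=I_k-2\hat B^\top\hat B=\frac{s-1}{s+1}I_k+O_{\mathbb P}(N^{-1/2}),\tag{S4}
$$

where $P_K$ is the projector onto $K$. These are the three values in (6).

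The span of $N$ independent $\mathcal N(0,\Lambda)$ vectors in $\mathbb R^m$ has density proportional to $\det(V^\top\Lambda^{-1}V)^{-m/2}$ relative to the uniform law, where $V$ is an orthonormal frame of the span [16]. The rows of $Z$ are independent Gaussian vectors in $E^\perp$, where their inverse covariance is $I-\frac12FF^\top$. Moreover,

$$
\det\big(I_N-\tfrac12V^\top FF^\top V\big)=2^{-k}\det\big(I_k+F^\top P_KF\big).
$$

Let $\pi_v$ be the uniform law on $(M-N)$-dimensional subspaces containing the columns of $v$. The law of $K$ is thus proportional to

$$
\omega(Q_2(E))\,\pi_E(dK),\qquad \omega(Q_2):=\det(I_k+Q_2)^{-(M-k)/2}.
$$

To avoid conditioning on null sets, introduce the probability measures

$$
\mathbb P^\varepsilon(dv,dK)\propto\mathbf 1\{\|Q_0-I_k\|+\|Q_1\|<\varepsilon\}\,\omega(Q_2)\,dv\,\pi_v(dK).
$$

Every $v$ with $Q_0=I_k$ and $Q_1=0$ is the image of $E$ under an element of $O(n)\times O(\tilde n)$. This group, acting on $(v,K)$, preserves the roots $x$ and the triple $Q=(Q_0,Q_1,Q_2)$. By continuity, as $\varepsilon\to0$ at fixed $N$, the law of $(x,Q)$ under $\mathbb P^\varepsilon$ converges weakly to that of $(x,Q(E))$ in model (1).

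The polar decomposition of $v$ gives the Blaschke–Petkantschin identity

$$
dv\,\pi_v(dK)\propto(\det Q_0)^{N/2}\,dK\,d_Kv,
$$

where $dK$ is uniform and $d_Kv$ is Lebesgue measure on $K^k$. Under $dK$, the roots have law $\mathbb P_0$. Write $v$ in an eigenbasis of $H$, with rows $v_i\in\mathbb R^k$. The law of $(x,Q)$ under $\mathbb P^\varepsilon$ is then induced by

$$
\Psi(Q)\;\mathbb P_0(dx)\prod_i dv_i,\qquad Q_j=\sum_ih_i^j\,v_iv_i^\top,\tag{S5}
$$

for some $\Psi=\Psi_{N,\varepsilon}\ge0$. We use only that $\Psi$ is a function of $Q$ alone.

### Step 4. Comparing the two ensembles

We now prove Proposition 2.

*Typical spectra.* Fix an open neighborhood $\mathcal U$ of $\Sigma$ on which $\chi=1$. Fix also three open subintervals of $(x_-,x_+)$ with disjoint closures, and a small $c_0>0$. Let $\mathcal G$ be the open set of spectra such that:

- all roots lie in $\mathcal U$;
- each of the three intervals contains more than $c_0N$ roots;
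- $|\sum_i\phi(h_i)-N\int\phi\,d\nu|<N^{1/4}$ for $\phi=x^j/\Pi^2$, $0\le j\le4$.

These five functions also span $x^j/\Pi$ for $j\le2$. Step 1 and (S3) give $\mathbb P_0(\mathcal G)\to1$.

We also have $\mathbb P_k(\mathcal G)\to1$. The first condition follows from Proposition 1. For the others, replace $B$ in $\tilde S$ by an independent copy, which produces the law $\mathbb P_0$. For every real $z$, this changes $z(S+\tilde S)-(S-\tilde S)$ by a matrix of rank at most $2k$. The counting function of the roots therefore changes by at most $2k$, and $\sum_i(\chi\phi)(x_i)$ changes by $O(1)$.

*Gaussian reference measure.* For $x\in\mathcal G$, take the $v_i$ independent with laws $\mathcal N\big(0,\frac{2}{N\Pi(h_i)}I_k\big)$. Their joint density is a constant times

$$
\prod_i\Pi(h_i)^{k/2}\;\exp\Big(-\frac N4\operatorname{Tr}\big[(s+1)Q_2-2bQ_1+(s-1)Q_0\big]\Big).
$$

The exponential depends only on $Q$. By (S3), the product is a constant times $e^{-k\Delta}$.

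Let $\varphi_x$ be the density of $Y:=\sqrt N(Q_j-m_jI_k)_{j=0,1,2}$ under this Gaussian measure. By (S5), the law of $(x,Y)$ under $\mathbb P^\varepsilon$, restricted to $x\in\mathcal G$, is

$$
e^{k\Delta(x)}\,\varphi_x(Y)\,\tilde\Psi(Y)\;\mathbb P_0(dx)\,dY,\tag{S6}
$$

where $\tilde\Psi\ge0$ does not depend on $x$.

*Local limit theorem.* For symmetric $k\times k$ matrices $\Theta=(\Theta_0,\Theta_1,\Theta_2)$, write $\Theta(h):=\Theta_0+h\Theta_1+h^2\Theta_2$. The characteristic function of $Y$ under the Gaussian measure is

$$
e^{-\mathrm i\sqrt N\sum_jm_j\operatorname{Tr}\Theta_j}\prod_i\det\Big(I_k-\frac{4\mathrm i\,\Theta(h_i)}{\sqrt N\,\Pi(h_i)}\Big)^{-1/2}.
$$

Expand its logarithm at fixed $\Theta$. On $\mathcal G$, the linear terms cancel up to $O(N^{-1/4})$, and the cubic remainder is $O(N^{-1/2})$. The characteristic function thus converges, uniformly on $\mathcal G$, to

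$$
\exp\Big(-4\int\frac{\operatorname{Tr}\Theta(h)^2}{\Pi(h)^2}\,\nu(dh)\Big).
$$

This is the characteristic function of a nondegenerate Gaussian density $\varphi$.

For real symmetric $\Lambda$ we have $|\det(I-\mathrm i\Lambda)|^{-1/2}\le(1+\operatorname{Tr}\Lambda^2)^{-1/4}$. Form $\lceil c_0N\rceil$ disjoint triples of eigenvalues, each with one member in each of the three intervals. By Lagrange interpolation, the sum of $\operatorname{Tr}\Theta(h)^2$ over a triple is at least $c\|\Theta\|^2$. The modulus of the characteristic function is therefore at most

$$
(1+c'\|\Theta\|^2/N)^{-c_0N/4}.
$$

This bound decreases with $N$ and is integrable for large $N$. Fourier inversion and dominated convergence show that $\varphi_x$ exists and that

$$
\sup_{x\in\mathcal G}\|\varphi_x-\varphi\|_\infty\to0 .
$$

*Conclusion.* Choose $\ell_N\to\infty$ so slowly that $\varphi_x/\varphi\to1$ uniformly on

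$$
\mathcal A:=\{x\in\mathcal G,\ \|Y\|<\ell_N\}.
$$

By (6) and (S4), this event has probability $1-o(1)$ in model (1). As $\mathcal A$ is open, the same holds under $\mathbb P^\varepsilon$ for all $\varepsilon$ below some $\varepsilon_N>0$.

Restrict (S6) to $\mathcal A$ and integrate over $Y$. The result is

$$
c_{N,\varepsilon}\,(1+o(1))\,\mathbf 1_{\mathcal G}\,e^{k\Delta}\,\mathbb P_0,
$$

with an error uniform in $x$ and $\varepsilon$. Its mass is $1-o(1)$. Step 1 gives

$$
\mathbb E_0[\mathbf 1_{\mathcal G}e^{k\Delta}]\to e^{k^2\sigma^2/2},\qquad \mathbb E_0[\mathbf 1_{\mathcal G^c}e^{k\Delta}]\to0 .
$$

Hence $c_{N,\varepsilon}=e^{-k^2\sigma^2/2}+o(1)$. This proves (8) for the law of the roots under $\mathbb P^\varepsilon$, uniformly in $\varepsilon<\varepsilon_N$. Total variation is lower semicontinuous under weak convergence, so letting $\varepsilon\to0$ proves it for $\mathbb P_k$. ∎

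### Step 5. Counting a long intersection

We prove Theorem 2(a). Since $d>k$ and $N<T+\tilde T$, condition (14) excludes $T=\tilde T$. By symmetry we assume $T>\tilde T$.

*An inertia formula.* Let $V$ be an orthonormal frame of the row space of $[X,\tilde X,B]$, and put $P:=VV^\top$. Let $U$ be diagonal, with fixed values $u_1,u_2,u_3\ne1$ on the three blocks. Suppose that

$$
\lim N^{-1}\operatorname{Tr}U=1>\lim N^{-1}\operatorname{Tr}U^2.\tag{S7}
$$

We claim that, with probability tending to one, $V^\top U(I-U)^{-1}V$ has a bounded inverse, and its number of negative eigenvalues equals the number of entries of $U$ exceeding one.

Let $\gamma:=\lim N/(T+\tilde T+k)$. By strong asymptotic freeness of Haar orthogonal and deterministic matrices [17], $(P,U)$ converges to a free pair $(\mathsf p,\mathsf u)$, and spectra of self-adjoint polynomials converge in Hausdorff distance. The elements $(\mathsf p-1+\gamma)^{-1}$ and $\mathsf u-\gamma$ are free and centered. The first has squared $L^2$ norm $1/[\gamma(1-\gamma)]$. By (S7), the second has squared $L^2$ norm less than $\gamma(1-\gamma)$.

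The spectral radius of a product of two free centered elements is the product of their $L^2$ norms [18, Prop. 4.1]. Here it is less than one. Therefore $\mathsf p-1+\gamma+\theta(\mathsf u-\gamma)$ is invertible for all $\theta\in[0,1]$. Using a finite net in $\theta$, the corresponding matrices have uniformly bounded inverses with probability tending to one. No eigenvalue crosses zero, so $P+U-I$ has exactly $N$ positive eigenvalues, as does $P-(1-\gamma)I$.

The two Schur complements of

$$
\begin{pmatrix}U-I&V\\V^\top&-I_N\end{pmatrix}
$$

are $P+U-I$ and $V^\top U(I-U)^{-1}V$. The first shows that the block matrix has $N$ positive eigenvalues and a bounded inverse. Additivity of inertia, applied to the second, proves the claim.

*Choosing $U$.* In this paragraph and the next, $T,\tilde T,k,d,N$ stand for their limiting ratios to $N$. Put $y_i:=1-u_i$. We seek $y_1,y_3>0>y_2$ such that

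$$
Ty_1+\tilde Ty_2+ky_3=d,\qquad \frac1{y_1}+\frac1{y_2}=1+\frac1{y_3},\qquad Ty_1^2+\tilde Ty_2^2+ky_3^2<d.\tag{S8}
$$

The first and third conditions are (S7). Take

$$
y_3=(d/k)^{1/3}>1,\qquad\lambda:=d-ky_3>0,\qquad(y_1,y_2)=\frac{\lambda}{T\varrho-\tilde T}\,(\varrho,-1).
$$

The first condition holds for any admissible $\varrho$. The second becomes

$$
(T\varrho-\tilde T)\Big(\frac1\varrho-1\Big)=\lambda\Big(1+\frac1{y_3}\Big)=T+\tilde T-N+(kd)^{1/3}\big(d^{1/3}-k^{1/3}\big).\tag{S9}
$$

Let $\varrho_0:=(\tilde T/T)^{1/3}$. On $[\varrho_0,1]$, the left side of (S9) decreases strictly from $T+\tilde T-(T\tilde T)^{1/3}(T^{1/3}+\tilde T^{1/3})$ to zero. Thus (14) gives a unique solution $\varrho\in(\varrho_0,1)$, which is continuous in the parameters. For this solution,

$$
Ty_1^2+\tilde Ty_2^2=\frac{\lambda}{1+1/y_3}\Big[1-\frac{T\varrho^3-\tilde T}{\varrho(T\varrho-\tilde T)}\Big]<\frac{\lambda}{1+1/y_3}=d-ky_3^2,
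$$

which is the third condition.

*The gap.* Set $\xi_i:=u_i/(1-u_i)=1/y_i-1$. By (S8), $\xi_3=\xi_1+\xi_2$, and so $\xi_1>0>\xi_2$. The matrix $V^\top U(I-U)^{-1}V$ is congruent to $\xi_1S+\xi_2\tilde S$. The latter is a positive multiple of

$$
(S-\tilde S)-x_0(S+\tilde S),\qquad x_0:=-\frac{\xi_1+\xi_2}{\xi_1-\xi_2}.
$$

Only $u_2$ exceeds one. Hence, with probability tending to one, exactly $\tilde T=\tilde n-k$ roots lie below $x_0$. The bound on the inverse shows that this count is unchanged when $x_0$ moves within a small fixed neighborhood.

*The estimator.* It remains to locate $x_0$ from the data. The smallest eigenvalue of $(S+\tilde S)/N$ stays away from zero, so the Marčenko–Pastur theorem gives $\operatorname{Tr}(S+\tilde S)^{-1}\to g$ for some $g>0$. Put $\eta:=g/(1+g)$.

By the Sherman–Morrison formula and concentration of quadratic forms, $y^\top(S+\tilde S)^{-1}y$ tends to $\eta$ for a column $y$ of $X$ or $\tilde X$, and to $\eta/(1+\eta)$ for a column of $B$. These variables are bounded and identically distributed within each group. Summing them gives

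$$
\sum_ix_i=(n-\tilde n)\eta+o_{\mathbb P}(N),\qquad N=(M-2k)\eta+\frac{2k\eta}{1+\eta}+o(N).
$$

With $\hat\eta:=\sum_ix_i/(n-\tilde n)$, it follows that

$$
k_0:=\frac{(1+\hat\eta)(M\hat\eta-N)}{2\hat\eta^2}=k+o_{\mathbb P}(N).
$$

Compute $\hat x_0$ from (S9) with $(T,\tilde T,k)$ replaced by $(n-k_0,\tilde n-k_0,k_0)$. By continuity, it is defined with probability tending to one and converges to $x_0$. Then $\tilde n-\#\{i:x_i<\hat x_0\}$ equals $k$ with probability tending to one. ∎

### Step 6. Bounding the information when $C$ is known

We prove Theorem 2(b) by the usual second moment method. Adding the same independent matrix $BB^\top$ to both matrices cannot increase total variation. It therefore suffices to compare zero with one shared observation, for periods of lengths $T$ and $\tilde T$.

Draw $u,\tilde u$ uniformly from the unit spheres of $\mathbb R^T$ and $\mathbb R^{\tilde T}$. Given them, let the $N$ rows of the concatenated data be independent centered Gaussian vectors, with identity diagonal covariance blocks and cross-covariance $\theta u\tilde u^\top$. At $\theta=1$, the two sample covariance matrices have the law of a pair sharing one observation.

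For $0\le\theta<1$, Gaussian integration gives the second moment of the likelihood ratio against $\theta=0$ as

$$
\mathbb E\big(1-\theta^2\langle u,u'\rangle\langle\tilde u,\tilde u'\rangle\big)^{-N}\le\sum_{j\ge0}\frac{(\frac12)_j}{j!}\,\frac{(\frac N2)_j(\frac{N+1}2)_j}{(\frac T2)_j(\frac{\tilde T}2)_j}.
$$

Here primes denote independent copies and $(\cdot)_j$ is the rising factorial. Put $p_1:=(N+1)/2$ and $p_2:=\sqrt{T\tilde T}/2$. Since $(\frac T2)_j(\frac{\tilde T}2)_j\ge(p_2)_j^2$ and $p_1<p_2$, the sum is at most

$$
\sum_{j\ge0}\frac{(p_1)_j}{(p_2)_j}=\frac{p_2-1}{p_2-p_1-1}=O(1).
$$

A bounded second moment keeps the total variation distance bounded away from one, uniformly in large $N$ and in $\theta<1$. Lower semicontinuity extends this bound to $\theta=1$. ∎
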